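\documentclass[onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Two-Way Communication with Energy Exchange\\ in Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-way channel of Popovski and Simeone, two nodes share a fixed number $N$ of energy units, and a node sends a ``1'' by handing a unit to the other. This paper asks what the channel can carry when the units are quantum particles. The links are noiseless, local operations conserve energy, and each node has an ideal quantum memory that stores no energy. Without prior entanglement, the capacity region is shown to be a triangle $R_1+R_2\le C(N)$, so that the whole sum-rate can be directed one way. A single particle carries 1 bit per channel use in one direction, against a classical limit of 0.694, although the sum-capacity remains 1. For every $N\ge2$ the sum-capacity strictly exceeds the classical one. The formula for $C(N)$ is single-letter, with auxiliary systems of unbounded dimension. It is evaluated exactly for $N\le2$ and to within $O(N^{-3})$ in general. Finally, for every $N$, the one-way capacity for qubits equals the largest symmetric rate in the classical outer bound of Popovski and Simeone, and the entanglement-assisted one-way capacity for bits is twice that rate.
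\end{abstract}

\section{Introduction}

A receiver that collects the energy of a signal can spend it on the reply. Popovski and Simeone \cite{PS} isolated the resulting trade-off in a simple model. Two nodes own $N$ energy units between them, and in every slot each node either sends one unit or stays silent. A node that has run out must wait to be resupplied, so a code has to steer energy while it conveys information. Particles and qubits are among the resources named in \cite{PS} as motivation. In the model, however, every unit is always in a definite place.

Suppose instead that a unit can be sent and kept in superposition, and take $N=1$. Classically, Node 1 cannot send two consecutive ``1'' symbols, because the unit must first come back. Its rate is therefore at most $\log\frac{1+\sqrt5}{2}\approx0.694$, even if Node 2 has nothing to say. It turns out that a quantum particle avoids this loss entirely. The amplitude that returns to Node 1 brings entanglement with it, and the amplitude that stays at Node 2 serves as a phase reference. Together they let Node 1 send one bit in every slot. This paper determines how far such effects go, for any number of units.

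\subsection{Contributions and Related Work}

We keep the noiseless, lossless links of \cite{PS}. The nodes have ideal quantum memories and may apply any local operation that conserves energy. We obtain three capacity results.
\begin{itemize}
\item Without prior entanglement, the capacity region is a triangle $R_1+R_2\le C(N)$. The sum-capacity equals the classical one for $N=1$ and exceeds it for all $N\ge2$. For $N\ge3$ the formula for $C(N)$ contains an optimization over auxiliary systems whose dimension we do not bound.
\item The one-way capacity for qubits is the largest $R$ such that $(R,R)$ satisfies the outer bound of \cite[Prop.~2]{PS}. With enough entanglement, the one-way capacity for bits is $2R$. This classical bound thus has an exact meaning for quantum particles.
\item For $N=1$ we find the capacity region at every rate of entanglement assistance, and attain it with explicit zero-error codes. With one ebit per slot, one particle carries one bit each way per slot.
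\end{itemize}

The classical model was extended to losses and noise in \cite{PFS}. The closest quantum work is that of Del Santo and Daki\'c \cite{DD}, demonstrated in \cite{Massa}. They start from a particle already spread over two sites, place a beam splitter between the sites, and exchange one bit each way in a single travel time. The superposition is consumed. Here there is no device between the nodes, and the cost of creating and maintaining the superposition is counted in the rate. Rates for single-particle multiple-access channels, with a fresh particle at every use, are studied in \cite{Chen}.

Capacities of memoryless two-way quantum interactions were studied by Bennett, Harrow, Leung and Smolin \cite{BHLS}, Harrow \cite{Harrow}, and Childs, Leung and Lo \cite{CLL}. We use Harrow's coding theorem, and our converses follow \cite{BHLS} in bounding the change of entanglement or information per step. The codes in these works apply many independent copies of a gate in parallel. Our channel has only one supply of energy, whose location carries over coherently from slot to slot. The codebook multiplexing of \cite{PS} handles this memory classically, but its counters record the path of the energy and would destroy interference. Our main tool is a form of multiplexing in which the counters are hidden in a broad superposition. It adapts the coherent state exchange of Leung, Toner and Watrous \cite{LTW}.

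\emph{Notation}: $[m,n]$ denotes the integers from $m$ to $n$, and $a^k=(a_1,\dots,a_k)$. Logarithms are binary. $H$ is the Shannon or von Neumann entropy and $h$ is the binary entropy function. The entanglement $E(\psi)$ of a pure state is the entropy of either node's part. An ebit is a shared state $(\ket{00}+\ket{11})/\sqrt2$. Standard facts about entropy can be found in \cite{Wilde}.

\section{System Model}

Each node has a battery with levels $0,\dots,N$, a transmission mode with levels $0,1$, and a quantum memory of any finite dimension, all of whose states have zero energy. The total energy is $N\ge1$, denoted $\mathtt U$ in \cite{PS}. The batteries and modes have an orthonormal basis $\ket e$ indexed by
\[
\mathcal E=\{e=(u,x,y):\ u\in[0,N],\ x,y\in\{0,1\},\ x\le u,\ y\le N-u\}.
\]
Here Node 1 has $u$ units, of which $x$ are in its mode, and Node 2 has $N-u$ units, of which $y$ are in its mode. A channel use exchanges the two modes. It is the unitary
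\begin{equation}
T\ket e=\ket{\bar e},\qquad \bar e=(u',y,x),\qquad u'=u-x+y .
\end{equation}

Between channel uses, each node may apply any local unitary that commutes with its own energy. A node with $k\ge1$ units can hold them in two ways, with its mode empty or occupied. We call this two-dimensional space its \emph{signal qubit}. The allowed operations are then arbitrary unitaries on the signal qubit and the memory, chosen as a function of $k$. For $k=0$ they act on the memory alone. Energy-conserving measurements and private randomness are included, since their outcomes can be kept in memory.

Initially the batteries and modes are in the state $\ket{N,0,0}$. For a code with $n$ channel uses, the memories hold $\lfloor nR_e\rfloor$ ebits and are otherwise in a fixed product state. The case $R_e=0$ is called \emph{unassisted}. Node $j$ has a uniform message $M_j$ of $\lfloor nR_j\rfloor$ bits, on which its unitaries may depend, and the messages are independent. At the end, each node measures its memory to estimate the other message. The capacity region $\mathcal C(N,R_e)$ is the closure of the set of pairs $(R_1,R_2)$ achievable with vanishing average error probability. By \emph{classical codes} we mean the codes of \cite{PS,PFS}, also with vanishing error.

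The \emph{quantum capacity} is the supremum of the rates at which qubits can be moved from the memory of Node 1 to that of Node 2, with entanglement fidelity tending to one. Both links may be used for this purpose, and there is no other communication.

A distribution $P(u,x,y)=\pi_u\phi_u(x,y)$ on $\mathcal E$ defines random variables $U,X,Y$ and $U'=U-X+Y$. We call $P$ \emph{balanced} if $U'$ and $U$ have the same law, which is the stationarity condition of \cite{PS}. The flows between $u$ and $u+1$ must then cancel, so balance is equivalent to
\begin{equation}
P(\bar e)=P(e)\quad\text{for all }e\in\mathcal E. \label{eq:bal}
\end{equation}
In particular, every balanced $P$ satisfies
\begin{equation}
H(X|U',Y)=H(Y|U,X). \label{eq:rev}
\end{equation}

\section{Achievable Rates}

We first give explicit codes for one unit, and then a general construction.

\subsection{$N=1$ Energy Unit}

\begin{prop}\label{prop:one}
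With $N=1$ and $n+2$ channel uses, Node 1 can send $n$ bits with zero error and no prior entanglement. Given $n$ ebits, both nodes can send $n$ bits with zero error in the same time.
\end{prop}

The two strategies below prove the proposition. Write $\ket{j,c}$ for the state in which Node $j$ holds the unit and its signal qubit equals $c$. The channel fixes $\ket{1,0}$ and $\ket{2,0}$, and exchanges $\ket{1,1}$ with $\ket{2,1}$. Let $a_1,a_2,\dots$ and $b_1,b_2,\dots$ be the bits of Nodes 1 and 2, padded with zeros. Memories consist of qubit cells numbered from 1, initially zero. For $k=0$, references to cell $k$ are to be omitted.

\subsubsection{A One-Way Strategy}
Only Node 2 needs memory. Displaying its first $k+1$ cells, define
\[
\Theta_k=\frac12\sum_{c=0}^1\Big[(-1)^{ca_{k+1}}\ket{1,c}\ket{a^{k-1},a_k\oplus c,0}+\ket{2,c}\ket{a^k,c}\Big].
\]
The first channel use turns $(\ket{1,0}+\ket{1,1})/\sqrt2$ into $(\ket{1,0}+\ket{2,1})/\sqrt2$, from which $\Theta_0$ is prepared locally.

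Given $\Theta_k$, the nodes use the channel, and Node 2 adds the occupation of its mode to cell $k$ modulo 2. The result is
\begin{equation}
\frac12\sum_{c=0}^1\Big[\ket{1,c}\ket{a^k,c}+(-1)^{ca_{k+1}}\ket{2,c}\ket{a^k,0}\Big]. \label{eq:mid}
\end{equation}
If Node 1 holds the unit, it adds $a_{k+1}$ to its signal qubit, and then applies the phase $(-1)^{ca_{k+2}}$ to the new value $c$. If Node 2 holds the unit, it applies a Hadamard gate, which sets its signal qubit to $a_{k+1}$, and exchanges that qubit with cell $k+1$. It then applies another Hadamard gate and copies the signal qubit into cell $k+2$. Neither node measures where the unit is.

These operations turn (\ref{eq:mid}) into $\Theta_{k+1}$. After $n+2$ uses, (\ref{eq:mid}) holds with $k=n$, and the first $n$ cells contain $a^n$ with certainty. The strategy is a pipelined form of superdense coding \cite{BW}.

\subsubsection{A Two-Way Strategy}
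Displaying the memory of Node 1 first, now define
\[
\Theta_k=\frac12\sum_{c=0}^1\Big[(-1)^{ca_{k+1}}\ket{1,c}\ket{b^k}\ket{a^{k-1},a_k\oplus c}
+(-1)^{cb_{k+1}}\ket{2,c}\ket{b^{k-1},b_k\oplus c}\ket{a^k}\Big].
\]
Again $\Theta_0$ takes one use to prepare. Given $\Theta_k$, the nodes use the channel, each adds the occupation of its mode to its cell $k$, and the holder applies a Hadamard gate. This gives
\[
\tfrac1{\sqrt2}\big(\ket{1,b_{k+1}}+\ket{2,a_{k+1}}\big)\ket{b^k}\ket{a^k}.
\]
Each node now places its half of a fresh ebit in cell $k+1$, and the holder exchanges that cell with its signal qubit. If the holder is Node 1, it adds $a_{k+1}$ to the signal qubit and applies the phase $(-1)^{ca_{k+2}}$. If it is Node 2, it does the same with $b_{k+1}$ and $b_{k+2}$. The result is $\Theta_{k+1}$. After $n+2$ uses and $n$ ebits, the memories contain $b^n$ and $a^n$.

\subsection{$N\ge1$ Energy Units}

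When both nodes have energy, it helps to correlate their symbols, since equal symbols leave the energy split unchanged. Quantum nodes can create this correlation from entanglement. For a distribution $\phi$ on $\{0,1\}^2$, define its net cost by
\begin{equation}
K(\phi)=\inf\Big\{E\Big(\sum_{x,y}\sqrt{\phi(x,y)}\,\ket x_1\ket y_2\ket{\gamma_{xy}}\Big)-\sum_{x,y}\phi(x,y)E(\gamma_{xy})\Big\}. \label{eq:K}
\end{equation}
The infimum is over finite-dimensional pure states $\gamma_{xy}$ shared by the nodes. This is an analogue of Wyner's common information \cite{Wyner}, with entanglement in place of common randomness. Let $\sqrt\phi$ be the two-qubit state with amplitudes $\sqrt{\phi(x,y)}$. Then
\begin{equation}
I(X;Y)\le K(\phi)\le E(\sqrt\phi)\le H(\phi). \label{eq:Kb}
\end{equation}
Indeed, measuring $x$ lowers the mean entanglement by the Holevo information of Node 2 about $X$, which is at least $I(X;Y)$. Measuring $y$ cannot raise it. For the upper bounds, take all $\gamma_{xy}$ equal and note that $E(\sqrt\phi)\le H(X)$. Define
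\begin{align}
C(N)&=\sup_{P\text{ balanced}}G(P),\qquad G(P)=\sum_{u=0}^N\pi_u\big[H(\phi_u)-K(\phi_u)\big], \label{eq:C}\\
Q(N)&=\frac12\max_{P\text{ balanced}}\big[H(X|U,Y)+H(Y|U,X)\big]. \label{eq:Q}
\end{align}
By (\ref{eq:Kb}), $C(N)\le2Q(N)$. For $N=1$, one of $X,Y$ is constant in each state, so $C(1)=2Q(1)=1$, attained by the uniform $P$.

The objective in (\ref{eq:Q}) is concave and invariant under exchange of the nodes. Hence some maximizer has both conditional entropies equal to $Q(N)$. The outer bound of \cite[Prop.~2]{PS} consists of the inequalities $R_1\le H(X|U,Y)$, $R_2\le H(Y|U,X)$ and $R_1+R_2\le H(X,Y|U)$ for some balanced $P$. The third follows from the first two, so $Q(N)$ is the largest symmetric rate in that bound.

\begin{prop}\label{prop:ach}
Let $N\ge1$. Then $\mathcal C(N,0)$ contains all nonnegative pairs with $R_1+R_2\le C(N)$, and the unassisted quantum capacity is at least $Q(N)$. Moreover, $(2Q(N),0)\in\mathcal C(N,R_e)$ whenever $R_e\ge Q(N)$.
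\end{prop}

The nodes keep one queue for each value of $u$. After a channel use, they append what they have received to the queue of the current value, and take their next input from the front of that queue. In $n$ steps, queue $u$ advances by $n\pi_u$ places, with fluctuations of order $\sqrt n$. The initial queue lengths are in a superposition of width $n^{3/4}$, so these fluctuations leave almost no trace, and the paths of the energy can interfere. One system run for $n$ steps then does the work of $n$ systems run for one step. The proof is in Appendix~\ref{app:ach}.

\section{Outer Bounds}

\begin{prop}\label{prop:conv}
Let $N\ge1$ and $R_e\ge0$. Every pair in $\mathcal C(N,R_e)$ satisfies
\[
R_1\le2Q(N),\qquad R_2\le2Q(N),\qquad R_1+R_2\le C(N)+R_e .
\]
The quantum capacity is at most $Q(N)$.
\end{prop}

The sum bound holds because a code run on superposed messages creates entanglement, which the channel can generate at rate at most $C(N)$. The individual bound has two terms. Node 2 gains at most $H(X|U,Y)$ from the value of $X$, and at most $H(X|U',Y)$ from interference between the two values. By (\ref{eq:rev}), the second term is the classical bound for the \emph{opposite} direction. The proof is in Appendix~\ref{app:conv}.

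Propositions \ref{prop:one}--\ref{prop:conv} and time-sharing give the main result.

\begin{thm}\label{thm:main}
For every $N\ge1$:
\begin{enumerate}
\item[(a)] $\mathcal C(N,0)=\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le C(N)\}$.
\item[(b)] The quantum capacity equals $Q(N)$ for every $R_e\ge0$. If $R_e\ge Q(N)$, the largest $R_1$ in $\mathcal C(N,R_e)$ equals $2Q(N)$.
\end{enumerate}
For $N=1$ and every $R_e\ge0$:
\begin{enumerate}
\item[(c)] $\mathcal C(1,R_e)=\{(R_1,R_2):0\le R_1,R_2\le1,\ R_1+R_2\le1+R_e\}$.
\end{enumerate}
\end{thm}

\section{Numerical Results}

The next proposition, proved in Appendix~\ref{app:eval}, evaluates the formulas and compares them with classical coding.

\begin{prop}\label{prop:eval}
(a) For every $N\ge2$, $C(N)$ is strictly larger than the sum-capacity of classical codes.

(b) With the maximum taken over $0\le s<1$ and $0\le q\le1$ such that $sq\le1-s$,
\[
C(2)=\max\Big\{(1-s)\,h\Big(\frac{sq}{1-s}\Big)+s\Big[1+h(q)-h\Big(\tfrac12+\sqrt{q(1-q)}\Big)\Big]\Big\}.
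\]

(c) With $\lambda=2+2\cos\frac{\pi}{N+1}$,
\[
\log\lambda-O(N^{-3})\le C(N)\le2Q(N)\le\log\lambda .
\]
In particular, $C(N)$ and $2Q(N)$ are both $2-\frac{\pi^2}{4N^2\ln2}+O(N^{-3})$.
\end{prop}

The table lists the capacities per channel use, obtained by numerical maximization for $N=2$. The classical one-way rates are attained when Node 2 returns every unit at once. The classical sum-rates are those of the inner bound in \cite{PS}, which attains the number $g$ in Appendix~\ref{app:eval}.

\begin{center}
\begin{tabular}{c|cc|ccc}
$N$ & classical one-way & classical sum & $C(N)$ & $2Q(N)$ & $Q(N)$\\ \hline
1 & 0.694 & 1 & 1 & 1 & 0.5\\
2 & 1 & 1.537 & 1.546 & 1.559 & 0.780
\end{tabular}
\end{center}

The gain in sum-rate is small, but the gain in one-way rate is substantial. With two units and no prior entanglement, Node 1 can send 1.546 bits per use, which is more than two classical nodes can send together.

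\section{Conclusion}

On noiseless links with ideal quantum memories, superposition makes the two directions of the energy exchange channel interchangeable. It also turns the symmetric rate of the classical outer bound into an exact quantum capacity. One point is left unresolved here. For $N\ge3$, we have not shown that $K(\phi_u)$ in (\ref{eq:C}) can be replaced by the explicit quantity $E(\sqrt{\phi_u})$. By the differentiation argument in Appendix~\ref{app:eval}, this would follow from the $2\times2$ case of the norm compression inequality conjectured in \cite{Aud}. The effect of particle loss also remains to be studied.

\appendices

\section{Proof of Proposition \ref{prop:ach}}\label{app:ach}

\subsubsection{Preliminaries}
The function $G$ is nonnegative by (\ref{eq:Kb}). It is also concave on the set of all distributions on $\mathcal E$. To see this, let $\phi=\sum_ip_i\phi^i$, take states $\gamma^i_{xy}$ for each $\phi^i$, and put
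\[
\ket{\gamma_{xy}}=\sum_i\sqrt{p_i\phi^i(x,y)/\phi(x,y)}\;\ket i_1\ket i_2\ket{\gamma^i_{xy}} .
\]
The expression in (\ref{eq:K}) then equals the average of the expressions for the $\phi^i$, plus $H(\phi)-\sum_ip_iH(\phi^i)$. Thus $H-K$ is concave, and so is $G$, which is a sum of its perspectives.

For an ensemble of equiprobable pure states, let $\bar E$ be the mean entanglement and $\bar H$ the entropy of the average state of Node 2. The Holevo information of Node 2 is $\chi=\bar H-\bar E$. We use the following result of Harrow \cite[Props.~1 and 5, Eqs.~(4) and (10)]{Harrow}.

\begin{quote}
Suppose that a finite-dimensional bipartite unitary $W$, applied to some ensemble, raises $\chi$ by $c>0$ and lowers $\bar E$ by at most $s\ge0$. Then, asymptotically in the number of uses of $W$ and with vanishing error, Node 1 can send $c$ bits per use while consuming $s$ ebits per use. Alternatively, it can send $c/2$ qubits per use while consuming $\max\{s-c/2,0\}$ ebits per use.
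\end{quote}

The following lemma makes this result applicable to our channel.

\begin{lem}\label{lem:mux}
Let $\psi_z=\sum_e\sqrt{P(e)}\ket e\ket{\gamma_{e,z}}$ be a finite ensemble, where $P$ is balanced, positive on $\mathcal E$ and independent of $z$. Let $\Delta\chi$ and $\Delta\bar E$ be the changes caused by $T$. Then there are unitaries $W_n$ on the memories, implemented exactly by $n+O(1)$ channel uses that start and end in $\ket{N,0,0}$, and ensembles on which $W_n$ changes $\chi$ by $n\Delta\chi+o(n)$ and $\bar E$ by $n\Delta\bar E+o(n)$.
\end{lem}

The next three steps prove the lemma.

\subsubsection{Operations of constant cost}
A memory qubit $\ket c$ can be moved from Node 1 to Node 2 in three uses. Node 1 exchanges it with its signal qubit, and the first use gives $\ket{N-c,0,c}$. Node 2 exchanges its signal qubit, if it has one, with a blank cell, which now holds $c$. Node 1 flips its signal qubit if its energy is $N$, and the second use gives $\ket{N-1,0,1-c}$. Node 2 adds its cell to its signal qubit. The third use and a flip at Node 1 restore $\ket{N,0,0}$. No other record of $c$ remains. In particular, an ebit costs at most three uses.

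Next, a memory register of Node 1 with basis $\mathcal E$ can be loaded into the batteries and modes. Given $e=(u,x,y)$, Node 1 moves $y$ and a copy of $u$ to Node 2. In $N$ uses controlled on $u$, the nodes pass $N-u$ units to Node 2 and reach $\ket{u,0,0}$. Each node erases its copy of $u$, which is now a function of its energy, and exchanges its bit $x$ or $y$ with its signal qubit, if it has one. This procedure $L$ takes $O(1)$ uses, produces $\ket e$, and leaves the register and all auxiliary cells blank. Since $T^{-1}=T$, it can be run backwards at the same cost.

\subsubsection{Code construction}
Let $J=n^3$. The new ensemble is indexed by all functions $m$ from $[1,J]$ to the index set of $z$. Put
\[
\Psi_m=\frac1{\sqrt J}\sum_{j=1}^J\ket j_1\ket j_2\otimes\psi_{m(j)} .
\]
We call $j$ the \emph{label}. Enlarge each node's working memory, label included, by one orthogonal basis vector that marks a blank. For fixed $u$, the signal qubits and working memories span a bipartite space $\mathcal K_u$. Let $\Pi_u$ be the projector onto it. Let $\bot\in\mathcal K_u$ be the state with both modes empty and both memories blank.

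Since $P$ is balanced, there are unit vectors $\alpha_u,\beta_u\in\mathcal K_u$, depending on $m$, with $\Pi_u\Psi_m=\sqrt{\pi_u}\,\alpha_u$ and $\Pi_uT\Psi_m=\sqrt{\pi_u}\,\beta_u$. They satisfy
\begin{equation}
\bra{\beta_v}T\ket{\alpha_u}=\frac{\bra{\Psi_m}T\Pi_vT\Pi_u\ket{\Psi_m}}{\sqrt{\pi_u\pi_v}}=\frac{P(U=u,U'=v)}{\sqrt{\pi_u\pi_v}} . \label{eq:ov}
\end{equation}
Queue $u$ consists of $4n$ places, each a copy of $\mathcal K_u$ held in the two memories. Let $w=\lceil n^{3/4}\rceil$. For $d\in[0,n]^{N+1}$ define
\begin{equation}
\Omega_m(d)=\Psi_m\otimes\bigotimes_{u=0}^N\Big(\frac1w\sum_{k,l=1}^w\alpha_u^{\otimes(n+k-d_u)}\otimes\bot^{\otimes(3n-k-l)}\otimes\beta_u^{\otimes(l+d_u)}\Big). \label{eq:Om}
\end{equation}
Different pairs $(k,l)$ have their blanks in different places, so the corresponding terms are orthogonal at each node.

A \emph{round} is a channel use followed by a shift. In the shift, each node infers the current $u$ from its energy, without measuring it, and cyclically shifts its halves of the working space and of queue $u$. The working state goes to the last place, the queue advances by one, and the first place becomes the working state. This is a local unitary that conserves energy.

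Let $V_n$ consist of $n$ rounds, and put $W_n=L^{-1}V_nL$. The rounds do not touch the cells left blank by $L$, so $L^{-1}$ restores $\ket{N,0,0}$ on every input. Hence $W_n$ is a unitary on the memories. It does not depend on $m$.

\subsubsection{Analysis}
Put $d_u=\lfloor n\pi_u\rfloor$. Expand $V_n\Omega_m(0)$ according to the initial value $u_0$ and the values $u_1,\dots,u_n$ after each use. Let $\nu_u$ be the number of $t\in[1,n]$ with $u_t=u$. No queue runs out of copies of $\alpha_u$. Round $t$ therefore appends $\Pi_{u_t}T\alpha_{u_{t-1}}$ to queue $u_t$ and leaves $\alpha_{u_t}$ as the working state.

Now take the inner product with $\Omega_m(d)$. The blanks must match, so the term $(k,l)$ of queue $u$ contributes only if $k-\nu_u+d_u$ and $l+\nu_u-d_u$ both lie in $[1,w]$. When all blanks match, (\ref{eq:ov}) shows that the path contributes
\[
\sqrt{\pi_{u_0}\pi_{u_n}}\prod_{t=1}^n\bra{\beta_{u_t}}T\ket{\alpha_{u_{t-1}}}=\pi_{u_0}\prod_{t=1}^nP(U'=u_t\,|\,U=u_{t-1}).
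\]
This is the probability of the path in a stationary Markov chain. The chain is finite, irreducible and aperiodic, so $\mathbb E|\nu_u-d_u|=O(\sqrt n)$. Uniformly in $m$,
\[
\bra{\Omega_m(d)}V_n\ket{\Omega_m(0)}=\mathbb E\prod_{u=0}^N\Big(\max\Big\{1-\frac{|\nu_u-d_u|}{w},0\Big\}\Big)^2=1-O(n^{-1/4}).
\]
The trace distance between the two states is thus $O(n^{-1/8})$, and the logarithm of the dimension is $O(n\log n)$. By Fannes' inequality, replacing $V_n\Omega_m(0)$ by $\Omega_m(d)$ changes $\bar E$ and $\bar H$ by $o(n)$.

It remains to compare $\Omega_m(d)$ with $\Omega_m(0)$. Let $\bar E_u,\bar H_u$ refer to the ensemble $\Pi_u\psi_z/\sqrt{\pi_u}$, and $\bar E_u',\bar H_u'$ to the ensemble $\Pi_uT\psi_z/\sqrt{\pi_u}$. Both nodes can read $u$, so
\[
\Delta\bar E=\sum_u\pi_u(\bar E_u'-\bar E_u),\qquad\Delta\bar H=\sum_u\pi_u(\bar H_u'-\bar H_u).
\]
In (\ref{eq:Om}), the state of Node 2 is block diagonal in the pairs $(k,l)$ and in the labels, because Node 1 can read them too. Their joint entropy does not depend on $d$. Given these values and $m$, the state is a tensor product over the places. Hence $\bar E$ changes by $\sum_ud_u(\bar E_u'-\bar E_u)=n\Delta\bar E+O(1)$.

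If the labels are distinct, the corresponding values $m(j)$ are independent and uniform, so the state averaged over $m$ is also a tensor product. A label is repeated with probability $O(n^2/J)=O(1/n)$, and the conditional entropy is always $O(n)$. Hence $\bar H$ changes by $n\Delta\bar H+O(1)$.

Finally, we give $W_n$ the ensemble $L^{-1}\Omega_m(0)$. Up to local isometries, $L^{-1}$ only moves the battery and mode of Node 2 to Node 1. This alters each entropy by $O(1)$, which proves Lemma~\ref{lem:mux}.

\subsubsection{Choice of ensembles}
Let $P$ be balanced and positive, let $\psi=\sum_e\sqrt{P(e)}\ket e\ket{\gamma_e}$, and put $\Gamma=\sum_eP(e)E(\gamma_e)$. For $a,b\in\{0,1\}$ define
\[
\psi_{ab}=\sum_e\sqrt{P(e)}\,(-1)^{ax}\ket e\ket{\gamma_e}\ket{y,\,x\oplus b}_2 .
\]
Before the channel use, copying $y$ is a local isometry at Node 2, and averaging over $b$ makes the last qubit independent and uniform. Thus $\bar H=E(\psi)+1$.

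After the use, Node 1 holds $u'$ and $y$, and averaging over $a$ removes the coherence in $x$. The average state of Node 2 is then block diagonal in $e$, and $\bar H=H(P)+\Gamma+1$. Therefore
\begin{equation}
\Delta\chi+\Delta\bar E=H(P)+\Gamma-E(\psi). \label{eq:dH}
\end{equation}
For fixed $a,b$, Node 2 has a full record of $e$ both before and after the use. Writing $\rho_e$ for the part of $\gamma_e$ at Node 1, the states of Node 1 before and after are
\begin{equation}
\sum_eP(e)\ket{u,x}\bra{u,x}\otimes\rho_e\qquad\text{and}\qquad\sum_eP(e)\ket{u',y}\bra{u',y}\otimes\rho_e . \label{eq:n1}
\end{equation}

\emph{Unassisted bits.} Fix $\delta>0$. For each $u$, choose states $\eta_{u,x,y}$ that attain $K(\phi_u)$ to within $\delta$. On $N+1$ tensor factors, set
\[
\gamma_{(u,x,y)}=\bigotimes_{v<u}\eta_{v,0,1}\ \otimes\ \eta_{u,x,y}\ \otimes\bigotimes_{v>u}\eta_{v,1,0}.
\]
The added factors depend only on $u$, so they contribute equally to $\Gamma$ and to $E(\psi)$. The right side of (\ref{eq:dH}) is therefore at least $G(P)-\delta$. Moreover, $\gamma_{(u,0,1)}=\gamma_{(u+1,1,0)}$, so $\gamma_{\bar e}=\gamma_e$ for all $e$. By (\ref{eq:bal}), the two states in (\ref{eq:n1}) coincide. Thus $\Delta\bar E=0$ and $\Delta\chi\ge G(P)-\delta$.

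Apply Harrow's theorem to $W_n$. The $o(n)$ ebits needed per use of $W_n$ cost $o(n)$ channel uses. Letting $n\to\infty$ and $\delta\to0$ gives $(G(P),0)\in\mathcal C(N,0)$.

The uniform distribution on $\mathcal E$ is balanced, and $G$ is concave and nonnegative. Mixing with that distribution shows that positive $P$ suffice in (\ref{eq:C}). Hence $(C(N),0)\in\mathcal C(N,0)$. The nodes can exchange roles after $N$ uses, and time-sharing gives the triangle.

\emph{Assisted bits and qubits.} Take $\gamma_e=\ket y_1\ket y_2$. Then $\Gamma=0$ and $E(\psi)=H(U,Y)$. Equations (\ref{eq:n1}), (\ref{eq:rev}) and (\ref{eq:dH}) give
\[
\Delta\bar E=H(U',Y)-H(P)=-H(Y|U,X),\qquad\Delta\chi=H(X|U,Y)+H(Y|U,X).
\]
Let $P$ approach a symmetric maximizer of (\ref{eq:Q}). Harrow's theorem then applies to $W_n$ with $c/n$ arbitrarily close to $2Q(N)$ and $s/n$ arbitrarily close to $Q(N)$. In the limit it gives $2Q(N)$ bits for $Q(N)$ ebits, or $Q(N)$ qubits for no ebits. Any excess entanglement has arbitrarily small rate and is supplied at three uses per ebit. \hfill$\square$

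\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

Append $N$ channel uses to the code, in which Node 2 sends a unit whenever it has one and Node 1 sends none. The nodes do this by exchanging their signal qubits with fresh cells. Let $P_t$ be the law of $e$ just before use $t$, averaged over the messages. Local operations preserve the law of $u$, and $u=N$ at both the start and the end. Hence
\[
\bar P=\frac1{n+N}\sum_{t=1}^{n+N}P_t
\]
is balanced. Every nonnegative concave function $F$ therefore satisfies
\begin{equation}
\sum_{t=1}^nF(P_t)\le(n+N)\sup_{P\text{ balanced}}F(P). \label{eq:jensen}
\end{equation}

\subsubsection{Sum-rate}
Let $\psi=\sum_e\sqrt{P(e)}\ket e\ket{\gamma_e}$ be any pure state, and put $\Gamma=\sum_eP(e)E(\gamma_e)$. Both nodes can read $u$, so (\ref{eq:K}) gives
\[
E(\psi)\ge H(\pi)+\sum_u\pi_uK(\phi_u)+\Gamma .
\]
In $T\psi$, dephasing the battery and mode of Node 1 cannot lower that node's entropy. It produces the second mixture in (\ref{eq:n1}), whose entropy is at most $H(P)+\Gamma$. Hence
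\[
E(T\psi)-E(\psi)\le G(P).
\]
Run the code with each message stored in uniform superposition in its sender's memory, where it controls the unitaries. By (\ref{eq:jensen}), the state $\Psi$ at the end of the original code satisfies $E(\Psi)\le nR_e+(n+N)C(N)$.

Let $\Psi_{m_1}$ be the normalized part of $\Psi$ with $M_1=m_1$. Then $E(\Psi)$ equals the Holevo information of Node 2 about $M_1$, plus the mean of $E(\Psi_{m_1})$. In turn, $E(\Psi_{m_1})$ is at least the Holevo information of Node 1 about $M_2$ given $m_1$. The inequalities of Holevo and Fano give
\[
E(\Psi)\ge I(M_1;\hat M_1)+I(M_2;\hat M_2|M_1)\ge n(R_1+R_2)-o(n).
\]
Thus $R_1+R_2\le C(N)+R_e$.

\subsubsection{Individual rates}
Fix the value of $M_2$ that minimizes the error probability for $M=M_1$, and let $M$ be classical. Consider one channel use. Let $Z$ and $Z'$ denote the whole system of Node 2 before and after it, and let $B$ be its memory. We compare both with the quantity $I_0=I(M;U,X,Y,B)$ that would result from measuring $e$.

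Node 2 can measure $(U,Y)$ before the use, and $X$ is classical once measured. Hence
\begin{equation}
I_0=I(M;U,Y,B)+I(M;X|U,Y,B)\le I(M;Z)+H(X|U,Y). \label{eq:c1}
\end{equation}
After the use, Node 1 can measure $(U',Y)$ without affecting the state of $(M,Z')$. Thus $I(M;Z')\le I(M;U',Y,Z')$.

Dephasing the mode of Node 2 turns the last quantity into $I_0$. This dephasing does not lower $H(U',Y,Z')$. It raises $H(U',Y,Z'|M)$ by at most $H(X|U',Y,M)$, since a projective measurement raises entropy by at most the entropy of its outcome. Therefore
\begin{equation}
I(M;Z')\le I_0+H(X|U',Y). \label{eq:c2}
\end{equation}
By (\ref{eq:c1}) and (\ref{eq:c2}), one use raises the information of Node 2 by at most $F(P)=H(X|U,Y)+H(X|U',Y)$. This function is nonnegative and concave, and by (\ref{eq:rev}) its maximum over balanced $P$ is $2Q(N)$.

The information is initially zero for every $R_e$, and local unitaries do not change it. So (\ref{eq:jensen}) and the inequalities of Holevo and Fano give $R_1\le2Q(N)$. The same argument applies to $R_2$.

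\subsubsection{Qubits}
Suppose a code sends $k$ qubits with entanglement fidelity $1-\epsilon$. With $k$ further ebits, superdense coding turns it into a code for $2k$ bits with average error $\epsilon$. The bound on $R_1$ holds for every $R_e$, so the quantum capacity is at most $Q(N)$. \hfill$\square$

\section{Proof of Proposition \ref{prop:eval}}\label{app:eval}

\subsubsection{Part (a)}
There are a number $g$ and a function $f$ on $[0,N]$ such that
\begin{equation}
g+f(u)=\max_\phi\big\{H(\phi)+\mathbb E_\phi f(u-X+Y)\big\}, \label{eq:bell}
\end{equation}
where $\phi$ ranges over the product distributions admissible in state $u$. Indeed, the rewards $H(\phi)$ lie between 0 and 2, and any state can be reached from any other in $N$ deterministic steps. The discounted values of two states thus differ by at most $2N$. Letting the discount factor tend to one along a subsequence gives (\ref{eq:bell}).

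We use the standard fact that independent messages remain independent given the transcript of a classical protocol; compare \cite{HW}. It implies that the two symbols in each slot are independent given the past. Summing (\ref{eq:bell}) then bounds the entropy of the transcript by $ng+O(1)$. By the same fact and Fano's inequality, the messages have entropy $o(n)$ given the transcript. So classical codes satisfy $R_1+R_2\le g$.

Choose maximizers $\phi_u$ in (\ref{eq:bell}). They are positive on all admissible pairs, because $h$ has infinite slope at 0 and 1. With their stationary law $\pi$ they form a positive balanced $P$, and $H(X,Y|U)=g$.

We claim that $P$ is not a critical point of $H(X,Y|U)$ among balanced distributions. The partial derivative with respect to $P(e)$ is $-\log\phi_u(x,y)$. At a critical point, (\ref{eq:bal}) would therefore give a constant $c>0$ with
\[
\phi_u(x,y)\,\phi_{u'}(y,x)=c^2\quad\text{for all }e\in\mathcal E .
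\]
As $N\ge2$, this implies $\phi_0(0,0)=\phi_1(0,0)=\phi_1(1,1)=c$. Hence $\phi_0(0,1)=1-c$ and $\phi_1(1,0)=c^2/(1-c)$. Since $\phi_1$ is a product, $\phi_1(0,1)=1-c$. The entries of $\phi_1$ then sum to more than one, which proves the claim.

A perturbation of size $t$ in a suitable balanced direction thus raises $H(X,Y|U)$ by at least a positive constant times $t$. The smaller Schmidt coefficient of each $\sqrt{\phi_u}$ is then $O(t)$, so $K(\phi_u)=O(t^2\log(1/t))$ by (\ref{eq:Kb}). For small $t$ we obtain $G>g$.

\subsubsection{Part (b)}
For $N=2$, both balance and $G$ are preserved by exchanging the nodes, and by exchanging the probabilities of $(1,0,0)$ and $(1,1,1)$. The second operation flips both bits and exchanges the nodes in $\phi_1$, which does not alter $K$. By concavity, we may assume that $P$ is invariant under both operations.

Put $s=\pi_1$. Then $\phi_1$ gives mass $q/2$ to each unequal pair and $(1-q)/2$ to each equal pair, for some $q$. In states 0 and 2 we have $K=0$, and by (\ref{eq:bal}) the holder sends with probability $sq/(1-s)$. The case $s=1$ forces $q=0$ and $G=0$, and can be ignored. Since $E(\sqrt{\phi_1})=h(\frac12+\sqrt{q(1-q)})$, it remains to prove $K(\phi_1)\ge E(\sqrt{\phi_1})$. For $q\in\{0,1\}$ this follows from (\ref{eq:Kb}), so let $0<q<1$.

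We use Hanner's inequality for Schatten norms, proved by Hein\"avaara \cite[Cor.~1.1]{Hein}: for all matrices $D,O$ of the same size and all $p\ge2$,
\[
\|D+O\|_p^p+\|D-O\|_p^p\le\big(\|D\|_p+\|O\|_p\big)^p+\big|\|D\|_p-\|O\|_p\big|^p .
\]
A related use of block norm inequalities, for the entanglement of purification, appears in \cite{NB}.

Write the coefficient matrix of the state in (\ref{eq:K}) as $A=D+O$, where $D$ contains the blocks with $x=y$ and $O$ the others. The matrix $D-O$ arises from $A$ by changing the signs of one block row and one block column, so it has the same singular values. Hence
\begin{equation}
\|A\|_p\le\|A_p\|_p,\qquad A_p=2^{-1/p}\begin{pmatrix}\|D\|_p&\|O\|_p\\ \|O\|_p&\|D\|_p\end{pmatrix}. \label{eq:han}
\end{equation}
Equality holds at $p=2$, where $A_2$ is the coefficient matrix of $\sqrt{\phi_1}$.

For a fixed nonzero matrix, the derivative of $\log\|\cdot\|_p$ at $p=2$ is $-E/4$, where $E$ is the entanglement of the corresponding normalized state. Taking right derivatives of the logarithms in (\ref{eq:han}) gives
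\[
E(A)\ge E(\sqrt{\phi_1})+(1-q)\big(E(D)-1\big)+q\big(E(O)-1\big).
\]
The two blocks of $D$ have equal weight, so $E(D)-1=\frac12(E(\gamma_{00})+E(\gamma_{11}))$, and likewise for $O$. The last two terms thus sum to $\sum_{x,y}\phi_1(x,y)E(\gamma_{xy})$, as required.

\subsubsection{Part (c)}
Put $\theta=\pi/(N+1)$ and $v_u=\sin((u+\frac12)\theta)$. Then $v_{u-1}+2v_u+v_{u+1}=\lambda v_u$, with $v_{-1}=-v_0$ and $v_{N+1}=-v_N$. It follows that $\phi^*_u(x,y)=v_{u'}/(\lambda v_u)$ is a distribution on the admissible pairs for every $u$. For balanced $P$,
\[
H(X,Y|U)\le-\mathbb E\log\phi^*_U(X,Y)=\log\lambda ,
\]
which gives $2Q(N)\le\log\lambda$. Equality holds in the display for the balanced law $P^*(e)\propto v_uv_{u'}$, whose conditionals are the $\phi^*_u$.

We have $K(\phi_0^*)=K(\phi_N^*)=0$. For $k=\min\{u,N-u\}\ge1$, the identity $v_{u-1}v_{u+1}=v_u^2-\sin^2\theta$ shows that the coefficient matrix of $\sqrt{\phi^*_u}$ has determinant between 0 and $\sin^2\theta/(\lambda v_u^2)=O(k^{-2})$. By (\ref{eq:Kb}), $K(\phi^*_u)=O(k^{-4}\log2k)$. Also $\pi^*_u\propto v_u^2$, so $\pi^*_u=O(k^2/N^3)$. Summing over $u$ gives $G(P^*)\ge\log\lambda-O(N^{-3})$. \hfill$\square$

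\end{document}
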